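# Fully Distributed Gradient Algorithms Can Maximize the Cost over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a distributed gradient algorithm whose gains are chosen without knowledge of the network can tell minima from maxima. We consider all linear algorithms, of any order, that solve convex quadratic problems on complete undirected graphs. For each of them, a nondegenerate critical point of the global cost can be made exponentially stable, by a choice of fixed digraph and local costs, if and only if its Morse index is even. On undirected networks only minima can be stable. For a subclass that contains the proportional-integral and gradient tracking algorithms, the failure is global. In every even dimension there is one balanced digraph on which the algorithm performs gradient ascent on every suitably split smooth cost, so that almost every bounded trajectory converges to a local maximizer. Adaptive gains driven by error signals do not remove these attractors. An adaptive algorithm proposed for nonconvex optimization over unbalanced digraphs climbs to a local maximum on a network of six agents.

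## I. Introduction

In the distributed optimization problem, $N$ agents minimize a sum of private costs by exchanging information with their neighbors. The standard exact methods are proportional-integral (PI) algorithms [2], [3] and gradient tracking [4]. For strongly convex costs on undirected networks, their continuous-time versions converge for all positive gains. They are then *fully distributed*: no agent needs global information about the network.

On directed networks such algorithms can lose stability [5], and adaptive gains were introduced to restore it [6]. Zhang, Hao, Liu and Ji [1] sought an algorithm that is fully distributed, works on unbalanced digraphs, and accepts nonconvex local costs. Their theorem asserts convergence to the global minimizer from every initial state, provided that this minimizer is unique. This cannot hold as stated, because every critical point of the global cost gives an equilibrium. (The proof bounds $\|\mathcal Lx\|$ below by a multiple of $\|x\|$, which fails for consensus vectors.) The underlying question remains: can such an algorithm match centralized gradient descent, which avoids saddles and maxima from almost every initial state [7]?

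Distributed guarantees of this kind are known for primal-dual methods [8] and EXTRA [10] on undirected graphs, for gradient tracking on undirected and directed graphs [9], and for distributed gradient descent [11]. They impose conditions on the step size or let it vanish. In particular, the step size in the directed result of [9] depends on the network. One might expect a badly chosen gain to cause divergence or oscillation, which an adaptive law could detect. We show that it can instead cause exponential convergence to a maximum, and that no linear redesign prevents this. The contributions are as follows.

1) For every linear algorithm that solves the simplest convex problems, we determine which nondegenerate critical points can attract the agents (Theorem 1). They are the points of even index on digraphs, and the minima on reversible networks. The digraphs we construct are fixed and balanced, with equal degrees and real Laplacian spectrum. The local Hessians can be arbitrarily small.

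2) Under one more condition, which the standard algorithms satisfy, a single network turns descent into ascent for all smooth costs and all initial states (Theorem 2).

3) The spurious attractors persist under error-driven adaptation (Corollary 1). The algorithm of [1] climbs an entire hill of the cost while its gains barely move (Corollary 2).

Our class of algorithms is a continuous-time variant of that of Van Scoy and Lessard [12]. The parity rule is analogous to the Kelvin–Tait–Chetaev theory of gyroscopic stabilization [13], [14], where the determinant argument for odd index is classical. Here, however, all forces are gradients, and the rotation must be produced by the network. An impossibility theorem of similar scope for games is due to Hart and Mas-Colell [15].

Section II formulates the problem, Section III proves the results, Section IV gives two analytic examples, and Section V concludes.

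*Notation:* $\mathbb C_+$ is the closed right half-plane and $\mathbf 1$ is the all-ones vector. Kronecker factors $\otimes I_n$ are omitted. The decision variable is $y\in\mathbb R^n$, and $s$ is the Laplace variable. The letter $C$ denotes positive constants that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

A weighted digraph has weights $a_{ij}\ge0$ and Laplacian $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$. The degree of agent $i$ is $\sum_j a_{ij}$. All digraphs below are strongly connected, so there is a unique positive vector $\xi$ with $\xi^{\mathrm T}\mathcal L=0$ and $\xi^{\mathrm T}\mathbf 1=1$. The digraph is *balanced* if $\xi=\mathbf 1/N$, and *reversible* if $\xi_ia_{ij}=\xi_ja_{ji}$ for all $i,j$. Undirected graphs are reversible.

### B. Critical Points and Stability

A critical point of a $C^2$ function is *nondegenerate* if the Hessian there is invertible. Its *index* is the number of negative eigenvalues of the Hessian. We use two standard facts.

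**(F1)** If the Jacobian of a $C^1$ vector field at an equilibrium has an eigenvalue with positive real part, then the initial states whose solutions converge to that equilibrium form a null set [7], [16].

**(F2)** If $X$ is symmetric and $A^{\mathrm T}X+XA\succ0$, then $A$ has no imaginary eigenvalue. The number of its eigenvalues with positive real part equals the number of positive eigenvalues of $X$ [17].

### C. Problem Formulation

Agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$ and a state $z_i\in(\mathbb R^n)^\ell$. The first block $x_i$ of $z_i$ is its estimate of a minimizer of $\sum_if_i$. A *linear algorithm* is given by real polynomials $A(\lambda)=\sum_jA_j\lambda^j$ and $b(\lambda)=\sum_jb_j\lambda^j$, of sizes $\ell\times\ell$ and $\ell\times1$:

$$
\dot z=\sum_j(\mathcal L^j\otimes A_j)z+\sum_j(\mathcal L^j\otimes b_j)g,\qquad g_i=\frac{\nabla f_i(x_i)}{N\xi_i}. \tag{1}
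$$

The division by $\xi_i$ is the usual correction for imbalance. On balanced digraphs $g_i=\nabla f_i(x_i)$. The algorithm is fully distributed in the sense that $A$ and $b$ do not depend on the network.

Some algorithms need a special initialization. We therefore fix an $A_0$-invariant subspace $\mathcal Z\subseteq\mathbb R^\ell$ containing $b_0$, and call $z$ *admissible* if $\sum_i\xi_iz_i\in\mathcal Z\otimes\mathbb R^n$. The admissible states form an invariant subspace, and null sets refer to Lebesgue measure on it. The transfer function of the algorithm is

$$
G(s,\lambda)=-\big[(sI-A(\lambda))^{-1}b(\lambda)\big]_1,\qquad G_0(s)=G(s,0).
$$

**Assumption 1.** There is $\lambda_0>0$ such that the following holds for $n=1$, on every complete graph with $N\ge2$ and $a_{ij}=\lambda/N$, $0<\lambda\le\lambda_0$, from every admissible initial state.

i) If all $f_i$ vanish, the states $z_i$ converge to a common limit.

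ii) If all $f_i$ are quadratic with $0<f_i''\le\lambda_0$, every $x_i$ converges to the minimizer of $\sum_if_i$.

**Assumption 2.** The rational function $s/G(s,\lambda)$ is holomorphic near $(0,0)$.

*Remark 1.* Assumption 1 asks only that the algorithm solve the easiest convex problems without knowing how weak the links are. It allows any order, momentum, filters and multi-hop exchanges. Assumption 2 is not needed for Theorem 1. Example 1 verifies both assumptions for the standard algorithms with arbitrary positive gains.

Given $f\in C^2(\mathbb R^n)$ and $y^\circ\in\mathbb R^n$, a *splitting of $f$ centered at $y^\circ$* is a family

$$
f_i(y)=c f(y)+\tfrac12(y-y^\circ)^{\mathrm T}K_i(y-y^\circ),\qquad c>0,\quad K_i=K_i^{\mathrm T},\quad \sum_iK_i=0. \tag{2}
$$

Its sum is $Ncf$, so the agents' task is to minimize $f$. Our objective is to determine where they can converge.

## III. Main Results

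Assumption 1 is in force throughout this section.

### A. Low-Frequency Behavior of a Linear Algorithm

The first lemma is an analogue of [12, Lemma 3].

**Lemma 1.** i) For $0<\lambda\le\lambda_0$, the matrix $A(\lambda)$ is Hurwitz and $G(0,\lambda)=0$. Moreover, $1+hG(s,\lambda)\ne0$ for $s\in\mathbb C_+$ and $0\le h\le\lambda_0$.

ii) The only pole of $G_0$ in $\mathbb C_+$ is a simple pole at $0$, with residue $\gamma>0$.

*Proof.* Take $N=2$. Assumption 1-i) shows that $A(\lambda)$ is Hurwitz and that $e^{A_0t}$ converges on $\mathcal Z$. Hence $G_0$ has no pole in $\mathbb C_+$ except possibly a simple one at $0$.

Now let $g_i=hx_i+\beta_i$ with $0<h\le\lambda_0$, and let $z(0)=0$. The Laplace transforms of $x_1-x_2$ and $x_1+x_2$ are

$$
-\frac{G}{1+hG}\,\frac{\beta_1-\beta_2}{s},\qquad -\frac{G_0}{1+hG_0}\,\frac{\beta_1+\beta_2}{s}.
$$

The first signal tends to zero, which proves i). The second tends to $-(\beta_1+\beta_2)/h$, so $G_0$ does have a pole at $0$. If $\gamma<0$, then $1+hG_0$ has a positive real zero, which contradicts convergence. ∎

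Call a digraph *synchronizing* if $A(\lambda)$ is Hurwitz for every nonzero eigenvalue $\lambda$ of $\mathcal L$. Equivalently, the agents reach agreement when all costs vanish.

Let $\mathcal N$ be the largest $A_0$-invariant subspace of $\mathcal Z$ on which the first coordinate vanishes. The directions $\mathbf 1\otimes\mathcal N\otimes\mathbb R^n$ never affect $x$. The *reduced state* is the admissible state modulo these directions. On $\mathcal Z/\mathcal N$, the eigenvalue $0$ of $A_0$ is semisimple and observable from one output, hence simple.

Consequently, on a synchronizing digraph, the reduced system with $g=Hx$ and $H=\operatorname{diag}(H_i)$ has characteristic polynomial

$$
s^n\Lambda(s)\det\big(I+G(s,\mathcal L)H\big), \tag{3}
$$

where $\Lambda$ is a Hurwitz polynomial. Since $G(0,\cdot)$ vanishes identically,

$$
G(s,\mathcal L)=G_0(s)\mathbf 1\xi^{\mathrm T}+\tilde G(s),\qquad \tilde G(0)=0, \tag{4}
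$$

where $\tilde G$ has no pole in $\mathbb C_+$. With $\bar H=\sum_i\xi_iH_i$, the matrix determinant lemma gives

$$
\lim_{s\to0}s^n\det\big(I+G(s,\mathcal L)H\big)=\det(\gamma\bar H). \tag{5}
$$

By (4), each critical point $y^\circ$ of $\sum_if_i$ gives a reduced equilibrium with $x=\mathbf 1\otimes y^\circ$. The open-loop reduced system is detectable from $x$. Thus all $x_i$ tend to $y^\circ$ if and only if the reduced state tends to this equilibrium. We call $y^\circ$ *exponentially stable* if the Jacobian there is Hurwitz.

The next lemma shows that all algorithms have the same form on a suitable scale.

**Lemma 2.** There are an integer $p\ge1$ and scales $h=h_1\varepsilon^\alpha$ and $\tau=\varepsilon^\beta$, with $h_1>0$ and $0<\alpha<\beta$, for which

$$
\Gamma_\varepsilon(\omega,\mu)=h\,G(\tau\omega,\varepsilon\mu)
$$

has the following property. If $\varepsilon_j\to0$ and $\omega_j\to\omega\in\mathbb C$, then along a subsequence $\Gamma_{\varepsilon_j}(\omega_j,\mu)\to\omega\mu^{-p}$ for all but finitely many $\mu>0$.

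Under Assumption 2, the scales can be chosen so that $\Gamma_\varepsilon(\omega,\mu)/\omega\to\mu^{-p}$ locally uniformly on $\mathbb C\times(0,\infty)$.

*Proof.* *Step 1: choice of scale.* We use the Newton polygon. Write $G=P_1/P_0$ with $P_0=\det(sI-A(\lambda))$. For $t\ge0$, let $v_P(t)$ be the minimum of $it+j$ over the monomials $s^i\lambda^j$ of $P$. The function $v=v_{P_1}-v_{P_0}$ is continuous and piecewise affine, with integer coefficients.

Since $G_0$ has a simple pole at $0$, we have $v(t)=-t$ on some interval $[0,t_0]$. Since $P_1(0,\cdot)\equiv0$ and $P_0(0,\cdot)\not\equiv0$, the slope of $v$ is positive for large $t$.

Choose an irrational $\alpha\in(0,t_0)$, and let $\beta$ be the largest solution of $v(\beta)=-\alpha$. Then $\beta>t_0$ and $\beta$ is irrational, so each of $P_0,P_1$ has a unique minimizing monomial at $t=\beta$. Write their ratio as $k_0s^\rho\lambda^{-p}$, so that $\rho\beta-p=-\alpha$. Maximality of $\beta$ gives $\rho\ge1$, and hence $p\ge1$. With $h_1=1/|k_0|$,

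$$
\Gamma_\varepsilon(\omega,\mu)\to\pm\,\omega^\rho\mu^{-p}\quad\text{locally uniformly for }\omega\neq0,\ \mu>0. \tag{6}
$$

*Step 2: $\rho=1$ and the sign is positive.* Take the complete graph with $\lambda=\varepsilon$ and $N=\lceil\gamma h/\tau\rceil$. Give one agent curvature $h$ and the others curvature $0$. At $s=\tau\omega$, the determinant in (3) is

$$
1+\frac hNG_0(s)+\Big(1-\frac1N\Big)hG(s,\varepsilon)\ \longrightarrow\ \frac{\pm\,\omega^{\rho+1}+\omega+1}{\omega}.
$$

With the negative sign, the numerator has a positive root. With the positive sign and $\rho\ge2$, its roots sum to $0$ and their reciprocals sum to $-1$, so some root has positive real part.

In either case, Hurwitz's theorem gives a zero of the determinant in the open right half-plane for small $\varepsilon$. This zero persists when the other curvatures are made slightly positive. It yields a solution with unbounded $x$, contrary to Assumption 1-ii). This proves the first claim for $\omega\ne0$.

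*Step 3: the case $\omega=0$.* Since $\Gamma_\varepsilon(0,\mu)=0$, we may assume that $0<|\omega_j|<1$. Write $|\tau\omega_j|=\varepsilon_j^{t_j}$ with $t_j>\beta$. For $P=P_0,P_1$, the largest coefficient of the polynomial $\mu\mapsto P(\tau\omega_j,\varepsilon_j\mu)$ is comparable to $\varepsilon_j^{v_P(t_j)}$. After division by these factors, both polynomials converge along a subsequence to nonzero polynomials.

For $\mu$ outside the roots of the limiting denominator, it follows that $\Gamma_{\varepsilon_j}(\omega_j,\mu)=O(\varepsilon_j^{\alpha+v(t_j)})$. The function $\alpha+v$ is positive on $(\beta,\infty)$ and has positive slope at both ends. Hence $\alpha+v(t)\ge(t-\beta)/C$ there, and the bound is $O(|\omega_j|^{1/C})\to0$.

*Step 4: Assumption 2.* Because $s/G_0(s)=O(s^2)$, we can write

$$
s/G(s,\lambda)=\phi(\lambda)+s\,O(|s|+|\lambda|),\qquad\phi(0)=0.
$$

Here $\phi\not\equiv0$, since $G(0,\lambda)=0$. Let $\phi_0\lambda^p$ be its leading term, and take $\alpha=1/4$, $\beta=p-1/4$ and $h_1=|\phi_0|$. Then $\tau(\tau+\varepsilon)=o(\varepsilon^p)$, so $\Gamma_\varepsilon/\omega\to\pm\mu^{-p}$ locally uniformly. Step 2 shows that the sign is positive. ∎

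### B. Construction of the Network

The network consists of a heavy hub and light *cells* of five agents. The cells follow the hub with a lag, which reduces its effective inertia. Symmetric coupling cannot make the inertia negative without making it singular first. Directed coupling adds an antisymmetric part, which lets it pass around zero.

For $\nu>0$, define

$$
D_\circ=\operatorname{diag}(D_1,D_1,\nu),\qquad D_1=\begin{pmatrix}3&0\\-1&2\end{pmatrix}.
$$

Any function $\phi$ defined at $2$ and $3$ satisfies

$$
\phi(D_1)=\begin{pmatrix}\phi(3)&0\\ \phi(2)-\phi(3)&\phi(2)\end{pmatrix}. \tag{7}
$$

A cell is a pair $(D,Q)$, where $D$ is a positive multiple of $D_\circ$ and $Q=\operatorname{diag}(Q_1,\dots,Q_5)$ has positive definite $n\times n$ blocks. Put

$$
Y(\omega)=\mathbf 1^{\mathrm T}(Q^{-1}+\omega D^{-p})^{-1}\mathbf 1,\qquad Z(\omega)=\frac{Y(0)-Y(\omega)}{\omega}.
$$

The matrix $Z$ is strictly proper, and all its poles are negative real.

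**Lemma 3.** Let $\mathcal E\subseteq\mathbb R^n$ be a subspace of even dimension. There are a cell $(D_\circ,Q)$ and $M>0$ such that $\mathcal M(\omega)=MI-Z(\omega)$ has the following properties.

i) $\mathcal M(\omega)$ is invertible for all $\omega\in\mathbb C_+$.

ii) $\mathcal M(0)$ preserves $\mathcal E$ and $\mathcal E^\perp$. Its symmetric part is negative definite on $\mathcal E$ and positive definite on $\mathcal E^\perp$.

*Proof.* First let $\mathcal E=\mathbb R^2$. Set

$$
E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad J=E_2E_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$

Take $Q_1=3^p(2I+E_1)^{-1}$ and $Q_2=2^p(2I+E_2)^{-1}$. Define $Q_3,Q_4$ in the same way with $-E_1,-E_2$.

By (7), the first pair contributes $Y_1+Y_2-(2^{-p}-3^{-p})\omega Y_2Y_1$ to $Y$, where

$$
Y_1=3^p\frac{(\omega+2)I-E_1}{(\omega+1)(\omega+3)},\qquad Y_2=2^p\frac{(\omega+2)I-E_2}{(\omega+1)(\omega+3)}.
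$$

Adding the second pair cancels the terms linear in $E_1,E_2$. The two pairs therefore contribute $Z_1I+Z_2J$ to $Z$, with

$$
Z_1=(3^p+2^p)\Big(\frac1{\omega+1}+\frac1{3(\omega+3)}\Big)+\frac{3^p-2^p}{2}\Big(\frac1{\omega+1}+\frac1{\omega+3}\Big)^2,
$$

$$
Z_2=\frac{2(3^p-2^p)}{(\omega+1)^2(\omega+3)^2}.
$$

On $\mathbb C_+$ we have $|Z_j(\omega)|\le Z_j(0)$ for $j=1,2$. Put $\theta=Z_2(0)>0$ and $M=Z_1(0)+2\theta$.

For $T>0$, choose $Q_5=q_5I$ and $\nu$ so that $q_5=9\theta/(4T)$ and $\nu^{-p}q_5=T$. The eigenvalues of $\mathcal M(\omega)$ are then

$$
M-Z_1(\omega)\pm\mathrm iZ_2(\omega)-\frac{9\theta}{4(1+T\omega)}.
$$

Suppose that one of them vanishes at $\omega_T\in\mathbb C_+$ along a sequence $T\to\infty$. Since $|M-Z_1\pm\mathrm iZ_2|\ge\theta$, the numbers $T\omega_T$ are bounded, so $\omega_T\to0$. It follows that

$$
1+T\omega_T\to\frac{9}{4(2\pm\mathrm i)}.
$$

The limit has real part $9/10<1$, a contradiction. Thus i) holds for large $T$. Also $\mathcal M(0)=-\theta(I/4+J)$, which gives ii).

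In general, split $\mathcal E$ into orthogonal planes and use this construction on each. On $\mathcal E^\perp$ take $Q_1=\dots=Q_5=qI$, with the same $\nu$ and $M$. The resulting scalar function satisfies $Z^{(q)}(\omega)=q^2Z^{(1)}(q\omega)$. Its modulus is less than $M$ on $\mathbb C_+$ for small $q$. ∎

A general algorithm may have sharp resonances that Lemma 2 does not control. We remove their effect by averaging over slightly different cells.

Let $\mu,u_1,\dots,u_5$ be independent random variables with a common Lipschitz density supported in $[1/2,3/2]$. Consider the random cell $(\mu D_\circ,\operatorname{diag}(u_jQ_j))$. As the support shrinks to $\{1\}$, the mean $\mathbb EZ$ tends uniformly on $\mathbb C_+$ to the matrix $Z$ of Lemma 3. Fix the density so that both conclusions of that lemma hold for

$$
\mathcal M(\omega):=MI-\mathbb EZ(\omega).
$$

This is the meaning of $\mathcal M$ from now on.

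For a cell $(D,Q)$ and $a,b\in\{0,1\}$, define

$$
S=\big(I+\Gamma_\varepsilon(\omega,D)Q\big)^{-1},\qquad \Theta_{ab}=\mathbf 1^{\mathrm T}Q^a(I-S)Q^{-b}\mathbf 1.
$$

By triangularity and Lemma 1, $S$ exists for all $\omega\in\mathbb C_+$ and all cells in the support when $\varepsilon$ is small.

**Lemma 4.** For each small $\varepsilon$ there are finitely many cells in the support whose averages $\bar\Theta_{ab}$ have the following properties.

i) $\|\bar\Theta_{ab}\|\le C$ on $\mathbb C_+$, with $C$ independent of $\varepsilon$.

ii) As $\varepsilon\to0$, $\bar\Theta_{10}\to\omega\,\mathbb EZ(\omega)$ uniformly on bounded subsets of $\mathbb C_+$.

iii) Under Assumption 2, uniformly on such sets, $\bar\Theta_{ab}/\omega$ is bounded and $\bar\Theta_{10}/\omega\to\mathbb EZ$.

*Proof.* We first prove the statements for $\mathbb E\Theta_{ab}$. Write $Q_j'=u_jQ_j$. The diagonal blocks of $S$ are $S_j=(I+\Gamma_jQ_j')^{-1}$, where the scalars $\Gamma_j$ depend on $\mu$ but not on $u$. By (7), the off-diagonal block of the first pair is

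$$
-S_2(\Gamma_2-\Gamma_1)Q_1'S_1=S_2(I-S_1)-(I-S_2)(Q_2')^{-1}Q_1'S_1, \tag{8}
$$

and similarly for the second pair.

Diagonalize each $Q_j$ and use independence. The conditional mean $\mathbb E[\Theta_{ab}\mid\mu]$ is then a polynomial, with fixed matrix coefficients, in quantities

$$
\mathbb E\frac{u^i}{1+wu},\qquad i\in\{-1,0,1\},
$$

where $w\in\mathbb C$ and $1+wu\ne0$ on the support. These quantities are bounded uniformly in $w$. This is clear for $|w|\le1/2$. Otherwise they equal $1/w$ times the Cauchy transform of a fixed compactly supported Lipschitz function, and such a transform is bounded. This proves i), even conditionally on $\mu$.

Let $\varepsilon_j\to0$ and $\omega_j\to\omega\in\mathbb C_+$, and pass to the subsequence of Lemma 2. For almost every $\mu$, uniformly in $u$,

$$
\Theta_{10}=\mathbf 1^{\mathrm T}Q\mathbf 1-\mathbf 1^{\mathrm T}\big(Q^{-1}+\Gamma_{\varepsilon_j}(\omega_j,D)\big)^{-1}\mathbf 1\to\omega Z(\omega).
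$$

Dominated convergence in $\mu$ gives convergence of the means. Since the sequences were arbitrary, ii) follows. Statement iii) follows directly from the last claim of Lemma 2.

Finally, fix $\varepsilon$. Both $\Theta_{ab}$ and $\Theta_{ab}/\omega$ are jointly continuous in the cell and in $\omega\in\mathbb C_+\cup\{\infty\}$, because $G(0,\lambda)=G(\infty,\lambda)=0$. Equal-weight Riemann sums therefore approximate the means of both within $\varepsilon$, uniformly in $\omega$. ∎

Put $\eta=\tau/(\gamma Mh)$, which tends to zero with $\varepsilon$.

**Lemma 5.** Fix a symmetric matrix $B$. Along a sequence $\varepsilon\to0$, there are balanced synchronizing digraphs with real Laplacian spectrum and all degrees $\lambda_0/2$, symmetric matrices $H_i=O(h)$ with mean $\eta hB$, and $n\times n$ rational matrices $\Delta(s)$ with the following properties.

i) The polynomial (3) equals $\det(s\Delta(s))$ times a function with no zero or pole in $\mathbb C_+$. If a common input is added to all $g_i$, its transfer function to one of the $x_i$ is $-\Delta^{-1}G_0$.

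ii) $\Delta(\tau\omega)$ is invertible for $\omega\in\mathbb C_+$ with $|\omega|\ge C$, where $C$ is independent of $\varepsilon$. Uniformly on bounded subsets of $\mathbb C_+$,

$$
M\omega\Delta(\tau\omega)\to\omega\mathcal M(\omega)+B.
$$

iii) If Assumption 2 holds and $B=0$, then $M\Delta(\tau\omega)\to\mathcal M(\omega)$ in the same sense.

*Proof.* *Step 1: an unbalanced network.* Restrict $\varepsilon$ to values for which $\eta$ is rational. Let $(D^{(1)},Q^{(1)}),\dots,(D^{(m)},Q^{(m)})$ be the cells of Lemma 4, and put

$$
\mathcal D=\varepsilon\operatorname{diag}(D^{(1)},\dots,D^{(m)}),\qquad \mathcal H=h\operatorname{diag}(Q^{(1)},\dots,Q^{(m)}),\qquad \pi=\frac\eta m\mathbf 1_{5m}.
$$

Add a hub, numbered $0$. With $\tilde x_j=x_j-x_0$, define

$$
(\hat{\mathcal L}x)_0=-\pi^{\mathrm T}\mathcal D\tilde x,\qquad (\hat{\mathcal L}x)_j=(\mathcal D\tilde x)_j-\pi^{\mathrm T}\mathcal D\tilde x,\quad 1\le j\le5m. \tag{9}
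$$

All row and column sums of $D_\circ$ are positive, and $\pi^{\mathrm T}\mathcal D\mathbf 1=O(\eta\varepsilon)$. Hence every off-diagonal entry of $\hat{\mathcal L}$ is negative for small $\varepsilon$. Thus $\hat{\mathcal L}$ is a Laplacian. Its left null vector is $\hat\xi=(1-5\eta,\pi)$, and it acts on the differences $\tilde x$ as $\mathcal D$.

Give the cell agents the Hessians $\mathcal H$. Choose the hub Hessian $H_0$ so that the $\hat\xi$-weighted mean is $\bar H=\eta hB$. Then $H_0=O(\eta h)$.

*Step 2: the determinant.* The weighted mean and the differences of the vector $(I+G(s,\hat{\mathcal L})H)x$ are

$$
x_0+\pi^{\mathrm T}\tilde x+G_0(\bar Hx_0+\pi^{\mathrm T}\mathcal H\tilde x),
$$

$$
\tilde x+G(s,\mathcal D)\big(\mathcal H\tilde x+(\mathcal H\mathbf 1-\mathbf 1H_0)x_0\big).
$$

Both changes of coordinates have determinant one. Eliminating $\tilde x$ gives

$$
\det(I+G(s,\hat{\mathcal L})H)=\det(I+G(s,\mathcal D)\mathcal H)\det\Delta(s),
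$$

where, at $s=\tau\omega$,

$$
\Delta=I-\eta\Big(\bar\Theta_{00}-\bar\Theta_{01}\frac{H_0}h\Big)+\frac{sG_0(s)}{\gamma M\omega}\Big(B-\bar\Theta_{10}+\bar\Theta_{11}\frac{H_0}h\Big). \tag{10}
$$

The factor $\det(I+G(s,\mathcal D)\mathcal H)$ has no zero or pole in $\mathbb C_+$, by Lemma 1. A common input enters only the equation for the mean. This proves i) for $\hat{\mathcal L}$.

The function $sG_0(s)/\gamma$ is bounded on $\mathbb C_+$ and tends to $1$ at $s=0$. Statements ii) and iii) now follow from (10) and Lemma 4.

*Step 3: a balanced network.* Choose $N$ so that all $N_j=N\hat\xi_j$ are integers at least $2$. Replace node $j$ by a class of $N_j$ agents with the same Hessian. An agent in class $j$ gives weight $\hat a_{jk}/N_k$ to each agent in class $k\ne j$. It gives weight $w_j=(\lambda_0/2-\hat{\mathcal L}_{jj})/(N_j-1)$ to each other member of its own class. Every degree is then $\lambda_0/2$.

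On vectors that are constant on classes, $\mathcal L$ acts as $\hat{\mathcal L}$. On vectors supported on class $j$ with zero sum, it acts as the scalar $\lambda_j=\lambda_0/2+w_j\in[\lambda_0/2,\lambda_0]$. Hence $\mathbf 1^{\mathrm T}\mathcal L=0$, and all nonzero eigenvalues lie in $(0,\lambda_0]$.

The closed loop decomposes in the same way. Its new blocks are $A(\lambda_j)+O(h)$, which are Hurwitz for small $\varepsilon$ by compactness. So i) also holds for $\mathcal L$. ∎

### C. Convergence Analysis

We can now identify the critical points that can attract the agents.

**Theorem 1.** Suppose that Assumption 1 holds. Let $y^\circ$ be a nondegenerate critical point of $f\in C^2(\mathbb R^n)$, of index $k$.

i) Let $k$ be even and $\delta>0$. There are a balanced synchronizing digraph, with real Laplacian spectrum and all degrees $\lambda_0/2$, and a splitting (2) with $c,\|K_i\|\le\delta$, for which $y^\circ$ is exponentially stable. If $f$ is quadratic, all $x_i$ converge to $y^\circ$ from every admissible initial state.

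ii) Consider any synchronizing digraph and any $C^2$ local costs whose sum is a positive multiple of $f$. Suppose that $k$ is odd, or that $k>0$ and the digraph is reversible. Then the admissible initial states from which all $x_i$ converge to $y^\circ$ form a null set.

*Proof.* **Part 1: even index.** Let $H^\circ=\nabla^2f(y^\circ)$, and let $\mathcal E$ be its negative eigenspace. We claim that $\omega\mathcal M(\omega)+\kappa H^\circ$ is invertible on $\mathbb C_+$ for small $\kappa>0$.

Suppose instead that it is singular at $\omega_\kappa\in\mathbb C_+$ along a sequence $\kappa\to0$. Since $\mathcal M^{-1}$ is bounded on $\mathbb C_+$, we have $\omega_\kappa=O(\kappa)$. A limit point $\omega'\in\mathbb C_+$ of $\omega_\kappa/\kappa$ makes $\omega'\mathcal M(0)+H^\circ$ singular. This matrix has a null vector $y$ in the complexification of $\mathcal E$ or of $\mathcal E^\perp$. By Lemma 3-ii),

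$$
\omega'=-\frac{y^*H^\circ y}{y^*\mathcal M(0)y}
$$

has negative real part, a contradiction.

Fix such a $\kappa$ and apply Lemma 5 with $B=\kappa H^\circ$. For small $\varepsilon$, the matrix $s\Delta(s)$ is invertible throughout $\mathbb C_+$, so (3) is Hurwitz. Set $c=\eta h\kappa$ and $K_i=H_i-cH^\circ$. These define a splitting with $\nabla^2f_i(y^\circ)=H_i$, and they tend to zero with $\varepsilon$. If $f$ is quadratic, the system is affine and stability is global.

**Part 2: the obstructions.** Let $H_i=\nabla^2f_i(y^\circ)/(N\xi_i)$, so that $\bar H$ has index $k$. By (3) and (F1), it suffices to find a real $s>0$ at which $I+G(s,\mathcal L)H$ is singular.

If $k$ is odd, the determinant is negative for small $s>0$, by (5). It tends to $1$ as $s\to\infty$, so it has a positive zero.

Suppose that the digraph is reversible and that no such $s$ exists. Conjugation by $\operatorname{diag}(\xi)^{1/2}$ leaves $H$ unchanged and makes $G=G(s,\mathcal L)$ symmetric. Equation (4) becomes $G=G_0UU^{\mathrm T}+\tilde G$, with $U=\xi^{1/2}\otimes I_n$ and $U^{\mathrm T}HU=\bar H$. The symmetric matrix

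$$
\Sigma(s)=\begin{pmatrix}H&I\\I&-G\end{pmatrix}
$$

is invertible for $0<s\le\infty$. Its signature, the number of positive minus the number of negative eigenvalues, is zero at $\infty$ and hence for all $s>0$. For small $s>0$, consider

$$
\begin{pmatrix}H&I&0\\I&-\tilde G&U\\0&U^{\mathrm T}&I/G_0\end{pmatrix}.
$$

The Schur complement of its last diagonal block is $\Sigma(s)$, and $G_0(s)>0$. Its signature is therefore $n$. On the other hand, its leading $2\times2$ block has signature zero and Schur complement $\bar H+o(1)$ as $s\to0$. The signature is therefore also $n-2k$. Hence $k=0$. ∎

*Remark 2.* Theorem 1-i) also holds in discrete time, with $\dot z$ in (1) replaced by $z(t+1)-z(t)$. In the proof, the unstable region for $s$ becomes $\mathbb U=\{|1+s|\ge1\}$, and Lemma 1 uses the $z$-transform. Lemma 2 is unchanged because $\mathbb U\supset\mathbb C_+$. In Lemmas 4 and 5, $\omega$ ranges over $\mathbb U/\tau$, and bounded sequences from these sets accumulate only in $\mathbb C_+$. This covers, for example, EXTRA [18] with mixing matrix $I-\mathcal L$ and any fixed step size.

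Under Assumption 2, the network can be chosen before the cost, and the conclusion becomes global.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold, $n$ is even, and $\delta>0$. There are a digraph as in Theorem 1-i), symmetric matrices $K_i$ with $\sum_iK_i=0$ and $\|K_i\|\le\delta$, and $r>0$ with the following property. Let $f\in C^2(\mathbb R^n)$ have only nondegenerate critical points. Consider the splitting (2) with any center and with $c\sup\|\nabla^2f\|\le r$.

i) Every local maximizer of $f$ is exponentially stable. Every other critical point, including every minimizer, is unstable.

ii) From almost every admissible initial state, either $x(t)$ is unbounded or all $x_i$ converge exponentially to the same local maximizer of $f$.

iii) If $f(y)\to-\infty$ as $\|y\|\to\infty$, then $x(t)$ is always bounded.

*Proof.* **Part 1: slow and fast coordinates.** Apply Lemma 5 with $\mathcal E=\mathbb R^n$ and $B=0$, and set $K_i=H_i$. Fix $\varepsilon$ so small that $\|K_i\|\le\delta$, $\Delta$ is invertible on $\mathbb C_+$, and $\Delta(0)$ has negative definite symmetric part. Translate the center of the splitting to $0$.

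The reduced system with $g_i=K_ix_i$ has the eigenvalue $0$ with algebraic multiplicity $n$. Its other eigenvalues have negative real part. Since $\sum_iK_i=0$, every $y\in\mathbb R^n$ gives an equilibrium with $x=\mathbf 1\otimes y$. The zero eigenvalue is therefore semisimple. There are linear coordinates $(\zeta,\chi)$ in which

$$
x_i=\zeta+O(\|\chi\|),\qquad \dot\zeta=0,\qquad \dot\chi=A_*\chi,
$$

with $A_*$ Hurwitz.

A common input $u$ added to all $g_i$ adds a term $\Pi u$ to $\dot\zeta$. The matrix $\Pi$ is the residue at $0$ of the transfer function in Lemma 5-i). Thus

$$
\Pi=-\gamma\Delta(0)^{-1},\qquad \Pi+\Pi^{\mathrm T}\succ0.
$$

Put $F=cf$ and restore the inputs $\nabla F(x_i)$. For later use, also allow an additive disturbance of norm at most $r\|\chi\|+d(t)$. Then

$$
\begin{aligned}
\dot\zeta&=\Pi\nabla F(\zeta)+O(r\|\chi\|+d),\\
\dot\chi&=A_*\chi+O(\|\nabla F(\zeta)\|+r\|\chi\|+d),
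\end{aligned} \tag{11}
$$

with constants independent of $F$ and $r$.

Let $A_*^{\mathrm T}P+PA_*=-I$ and $V=F(\zeta)-r\chi^{\mathrm T}P\chi$. For some $c_1>0$,

$$
\dot V\ge2c_1\|\nabla F\|^2+r\|\chi\|^2-C(\|\nabla F\|+r\|\chi\|)(r\|\chi\|+d).
$$

For small $r$, Young's inequality gives

$$
\dot V\ge c_1\|\nabla F(\zeta)\|^2+\tfrac r2\|\chi\|^2-Cd^2. \tag{12}
$$

**Part 2: the limit points.** Now there is no disturbance, so $V$ is nondecreasing. If $f\to-\infty$, the superlevel sets of $V$ are compact, which proves iii).

The linearization at a critical point of index $k$ is the system obtained by replacing $F$ with its quadratic Taylor polynomial. For that system, $V$ is, up to a constant, a quadratic form with $n-k$ positive eigenvalues. By (12), $\dot V$ is positive definite. By (F2), the equilibrium is hyperbolic with exactly $n-k$ unstable eigenvalues. This proves i).

If $x$ is bounded, then $\chi$ is bounded because $A_*$ is Hurwitz, and so is $\zeta$. By LaSalle's principle [19], the limit set lies in $\{\chi=0,\ \nabla f(\zeta)=0\}$. This set is discrete, so the trajectory converges. There are countably many critical points, and (F1) applies to each one that is not a local maximizer. This proves ii). ∎

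### D. Adaptive Gains

Consider the setting of Theorem 1-i), and let $\tilde z$ be the deviation of the reduced state from the equilibrium at $y^\circ$. At this equilibrium the agents' states agree and every local gradient vanishes.

An *error-driven adaptation* adds to (1) a term $\psi$ that preserves admissibility, together with a vector $\sigma$ of gains. For $(\tilde z,\sigma)$ near $(0,\sigma^\circ)$, we require

$$
\|\psi\|\le C\big(\|\sigma-\sigma^\circ\|+\|\tilde z\|+e^{-t/C}\big)\|\tilde z\|,\qquad \|\dot\sigma\|\le C\|\tilde z\|. \tag{13}
$$

This describes gains that multiply, and are driven by, disagreements or gradients. The exponential term allows an online estimate of $\xi$.

**Corollary 1.** Under any error-driven adaptation, every solution starting near $(0,\sigma^\circ)$ has $x_i\to y^\circ$ exponentially, and its gains converge.

*Proof.* Let $W$ be a quadratic Lyapunov function for the Hurwitz Jacobian. In a small neighborhood of $(0,\sigma^\circ)$, (13) gives $\dot W\le(-2c_2+Ce^{-t/C})W$ for some $c_2>0$. While the solution stays there,

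$$
\|\tilde z(t)\|\le Ce^{-c_2t}\|\tilde z(0)\|,\qquad \int_0^t\|\dot\sigma\|\le C\|\tilde z(0)\|.
$$

A solution that starts close enough therefore never leaves. ∎

For the algorithm of [1], the agents need not start near the maximizer. With $e_i=(\mathcal Lx)_i$ and $w_i(t)=[e^{-\mathcal Lt}]_{ii}$, that algorithm is

$$
\begin{aligned}
\dot x_i&=-\nabla f_i(x_i)/w_i-(\sigma_i+\|e_i\|^2)e_i-(\mathcal Lv)_i,\\
\dot v_i&=(\sigma_i+\|e_i\|^2)e_i,\qquad \dot\sigma_i=\|e_i\|^2.
\end{aligned} \tag{14}
$$

**Corollary 2.** Let $n$ be even and $\sigma^\circ>0$. There are a digraph and symmetric matrices $K_i$ with $\sum_iK_i=0$ for which the following holds.

Let $f\in C^2$ have bounded Hessian. Let $\Omega$ be a compact connected component of $\{f\ge f_0\}$ that contains exactly one critical point $y^+$. Let $y^\circ\in\Omega$ satisfy $f(y^\circ)>f_0$, so that $y^+$ is a strict local maximizer. Use the splitting (2) with $c$ sufficiently small. Then every solution of (14) starting within distance $c$ of $(x_i,v_i,\sigma_i)=(y^\circ,0,\sigma^\circ)$ satisfies

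$$
x_i(t)\to y^+,\qquad \sup_t|\sigma_i(t)-\sigma^\circ|=O(c).
$$

*Proof.* Replace $\sigma_i+\|e_i\|^2$ by $\sigma^\circ$ and $w_i$ by $\xi_i$. This gives the linear algorithm (a) of Example 1, applied to the costs $Nf_i$. Take the network of Theorem 2 for that algorithm, absorb the factor $N$ into $c$ and $K_i$, and set $y^\circ=0$.

The functions $w_i$ are positive and converge exponentially to $\xi_i$, and $e_i=O(\|\chi\|)$. Hence (14) differs from the linear algorithm by a disturbance of norm at most

$$
C_0\big(\max_i|\sigma_i-\sigma^\circ|+\|\chi\|^2\big)\|\chi\|+d,\qquad d=Ce^{-t/C}(\|\zeta\|+\|\chi\|+c).
$$

Let $t_1$ be the first time at which $C_0(\max_i|\sigma_i-\sigma^\circ|+\|\chi\|^2)=r$ or $f(\zeta)=f_0$. Before $t_1$, we have $\zeta\in\Omega$, and both (11) and (12) apply.

Put $R=\|\zeta\|+(\chi^{\mathrm T}P\chi)^{1/2}$. If $r$ was chosen small enough, the decay of $\chi$ absorbs the terms $O(r\|\chi\|)$ in (11). The upper right derivative of $R$ is then at most $Cc+Ce^{-t/C}R$. Gronwall's inequality gives $R=O(c(1+t))$, and therefore $\int_0^{t_1}d^2=O(c^2)$.

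Integrating (12) yields, for $t<t_1$,

$$
cf(\zeta)\ge cf(0)-O(c^2)+r\chi^{\mathrm T}P\chi+\int_0^t\Big(c_1\|\nabla F\|^2+\tfrac r2\|\chi\|^2\Big).
$$

Since $f$ is bounded on $\Omega$,

$$
f(\zeta)\ge f(0)-O(c),\qquad \|\chi\|^2+\int_0^t\|\chi\|^2=O(c),\qquad |\sigma_i-\sigma^\circ|=O(c).
$$

Thus $t_1=\infty$ for small $c$. By Barbalat's lemma [19], $\chi\to0$ and $\nabla f(\zeta)\to0$. Hence $\zeta\to y^+$. ∎

*Remark 3.* The usual signs of success are all present in Corollary 2: the agents agree, the gradients sum to zero, and the gains converge.

*Remark 4.* Our results concern agents that evaluate one gradient each, treat all coordinates alike, and share nominal gains independent of the network. They do not cover vanishing step sizes, injected noise, Hessian information, or gains chosen from $N$ or the spectral gap. For general adaptive laws, we have proved only the local statement of Corollary 1.

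## IV. Illustrative Examples

### A. Example 1

Let $z_i=(x_i,v_i)$, and let all gains be positive. The table lists (a) the algorithm (14) with frozen gains, (b) the PI algorithm of [3], and (c) continuous-time gradient tracking.

| | $\dot x$ | $\dot v$ | $\mathcal Z$ | $s/G(s,\lambda)$ |
|---|---|---|---|---|
| (a) | $-g-\sigma\mathcal Lx-\mathcal Lv$ | $\sigma\mathcal Lx$ | $\mathbb R^2$ | $s^2+\sigma\lambda s+\sigma\lambda^2$ |
| (b) | $-k_1g-k_2\mathcal Lx-v$ | $k_1k_2\mathcal Lx$ | $\{v=0\}$ | $(s^2+k_2\lambda s+k_1k_2\lambda)/k_1$ |
| (c) | $-\mathcal Lx-k_1(v+g)$ | $-\mathcal L(v+g)$ | $\{v=0\}$ | $(s+\lambda)^2/k_1$ |

The last column is a polynomial, so Assumption 2 holds. It is a multiple of $\det(sI-A(\lambda))$ and is Hurwitz for $\lambda>0$. Since $A_0$ vanishes on $\mathcal Z$, Assumption 1-i) holds.

Moreover, $\operatorname{Re}(1/G)\ge0$ for $s\in\mathbb C_+\setminus\{0\}$ and $\lambda\ge0$. On an undirected graph with $H\succ0$, the matrix $G(s,\mathcal L)^{-1}+H$ is therefore invertible for such $s$. Together with (5), this shows that (3) is Hurwitz, which gives Assumption 1-ii). Both theorems thus apply to all three algorithms, with any gains.

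For these algorithms, six agents suffice if imbalance is allowed. Since $\operatorname{Re}G\ge0$, every diagonal block of $S$ has norm at most one. By (8) and Lemma 2, Lemma 4 holds for the single cell of Lemma 3, without averaging. We can then omit Step 3 of Lemma 5 and use the digraph (9) with $m=1$. In this case $\sum_i\hat\xi_iK_i=0$, and the local cost in (2) is multiplied by $6\hat\xi_i$ for (1), or by $\hat\xi_i$ for (14). The global cost is still a positive multiple of $f$, and the proofs are unchanged.

### B. Example 2

Let $n=2$ and

$$
f(y)=\sum_{j=1}^2\Big(\tfrac12y_j^2-10\cos y_j\Big).
$$

Its gradient is globally Lipschitz, and its unique global minimizer is $0$. The function $t+10\sin t$ has a zero $t^+\in(\pi,4\pi/3)$, where its derivative is at most $-4$. Hence $y^+=(t^+,t^+)$ is a nondegenerate local maximizer.

Take $f_0$ slightly below $f(y^+)$, and let $\Omega$ be the component of $\{f\ge f_0\}$ that contains $y^+$. Use the six-agent network of Example 1, with the splitting centered at any $y^\circ\in\Omega$ satisfying $f(y^\circ)>f_0$. All assumptions of [1] hold. Nevertheless, for small $c$, Corollary 2 shows that (14) converges to $y^+$ from an open set of initial states around $x_i=y^\circ$, $v_i=0$, $\sigma_i=1$.

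## V. Conclusion

For every linear fully distributed gradient algorithm satisfying Assumption 1, the nondegenerate critical points that can be made attracting on a synchronizing digraph are exactly those of even index. On reversible networks, only minima can attract. For the standard algorithms, one fixed digraph converts minimization into maximization, and error-driven adaptation does not remove the resulting attractors.

A second-order guarantee over arbitrary digraphs therefore requires global information or a mechanism outside this class. It remains open how many additional gradient evaluations per agent would restore such a guarantee while keeping bounded gains and exponential convergence.

## References

[1] J. Zhang, Y. Hao, L. Liu, and H. Ji, "Fully distributed continuous-time algorithm for nonconvex optimization over unbalanced directed networks," arXiv:2211.16977, 2022.

[2] J. Wang and N. Elia, "Control approach to distributed optimization," in *Proc. Allerton Conf.*, 2010.

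[3] S. S. Kia, J. Cortés, and S. Martínez, "Distributed convex optimization via continuous-time coordination algorithms with discrete-time communication," *Automatica*, vol. 55, 2015.

[4] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[5] B. Gharesifard and J. Cortés, "Distributed continuous-time convex optimization on weight-balanced digraphs," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[6] Z. Li, Z. Ding, J. Sun, and Z. Li, "Distributed adaptive convex optimization on directed graphs via continuous-time algorithms," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.

[8] M. Hong, M. Razaviyayn, and J. D. Lee, "Gradient primal-dual algorithm converges to second-order stationary solution for nonconvex distributed optimization over networks," in *Proc. ICML*, 2018.

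[9] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, vol. 30, 2020.

[10] L. Qin and Y. Pu, "Convergence analysis of EXTRA in non-convex distributed optimization," arXiv:2503.11104, 2025.

[11] B. Swenson, R. Murray, H. V. Poor, and S. Kar, "Distributed gradient descent: Nonconvergence to saddle points and the stable-manifold theorem," arXiv:1908.02747, 2019.

[12] B. Van Scoy and L. Lessard, "A universal decomposition for distributed optimization algorithms," arXiv:2206.07096, 2022.

[13] N. G. Chetayev, *The Stability of Motion*. Pergamon, 1961.

[14] A. Seyranian, J. Stoustrup, and W. Kliem, "On gyroscopic stabilization," *Z. Angew. Math. Phys.*, vol. 46, 1995.

[15] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *Amer. Econ. Rev.*, vol. 93, 2003.

[16] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

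[17] A. Ostrowski and H. Schneider, "Some theorems on the inertia of general matrices," *J. Math. Anal. Appl.*, vol. 4, 1962.

[18] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[19] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
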